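# When Must Agents Take Turns? The Learning Time of Weakly Coupled Wireless Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-agent bandit is weakly coupled if each agent's optimal arm is its best reply to most joint choices of the other agents. In the algorithm of Song, de Veciana and Shakkottai for such systems, agents learn one after another. We ask how much of this turn-taking is necessary.

Consider $m$ agents with $k$ arms each on a known interference graph $G$, with mean rewards in $[0,1]$ and unit Gaussian noise. Suppose each optimal arm wins by $\Delta\le1/2$ in all but a fraction $\varepsilon\le1/4$ of environments, where $\varepsilon$ and $\Delta$ are known. Up to logarithmic factors, we prove the following.

- If $\varepsilon\le\Delta/4$, the optimal learning time is $k/\Delta^2$ on every graph.
- If $\varepsilon\ge C\Delta\log(1/\varepsilon)$ and all agents interfere, it is $k(1+\varepsilon m)/\Delta^2$.
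- In the latter range, with $k$ and $\varepsilon$ fixed, it is $\kappa(G)/\Delta^2$ on every graph. Here $\kappa(G)$ is an index-coding parameter, which can be close to the square root of the chromatic number.

Our algorithm exchanges no messages while learning. Our lower bounds hold for a central controller that sees every reward.

## KEYWORDS

Wireless Networks, Multi-Agent Bandits, Weak Coupling, Interference Alignment

## 1 INTRODUCTION

A base station that compares two channels, power levels or schedulers must cope with neighbors that are experimenting too. If the interference changes between two trials, their outcomes need not show which option was better. The usual remedy is to take turns: one station experiments while the others hold still. The learning time then grows with the number of interfering stations.

Song, de Veciana and Shakkottai [1] identified a structure under which this remedy suffices. Call a joint choice of the other agents an *environment*. Their *majority condition* asks that each agent's optimal arm be best in most environments. This replaces a search over $k^m$ joint actions by a sequence of local learning phases. They suggest that weaker coupling should require less exploration, but give no lower bound. It remained open what weak coupling actually costs, and whether the phases must be sequential.

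Call a comparison of two arms *matched* if both are tried in the same environment. All agents can make unmatched comparisons at once. However, these reveal only the marginal reward laws of the arms, which do not determine which arm wins more often. Matched comparisons do determine this, but neighbors compete for them.

We show that if the optimal arm loses in only a fraction $\varepsilon$ of environments, then only about that fraction of the comparisons must be matched. We also show that matched comparisons can sometimes be packed far more tightly than any sequence of turns allows.

Our contributions are as follows. They concern the model of Section 2, and tildes hide logarithmic factors.

**1. The Cost of Coupling.** When all agents interfere and $\varepsilon\ge C\Delta\log(1/\varepsilon)$, the optimal learning time is
$$\tilde\Theta\!\left(\frac{k(1+\varepsilon m)}{\Delta^2}\right).$$
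Thus about $1/\varepsilon$ mutually interfering agents can learn in the time needed by one, and no more can. When $\varepsilon\le\Delta/4$, the coupling term disappears. On unit-disk graphs the same law holds with the clique number in place of $m$.

**2. Alignment in Place of Turns.** For fixed $k$ and $\varepsilon$ with $\varepsilon\ge C\Delta\log(1/\varepsilon)$, the optimal time on any graph is $\tilde\Theta(\kappa(G)/\Delta^2)$, where $\kappa$ is the *alignment number* of Section 2.2. Some $m$-agent networks need $\tilde\Omega(m)$ turns but have $\kappa=O(\sqrt m)$. The gain over turn-taking is never more than quadratic.

**3. Learning Without Messages.** The upper bounds use only local rewards, private randomness, a common clock and a schedule computed in advance. The lower bounds allow arbitrary adaptive central control.

### 1.1 Related Work

**Weakly Coupled Systems.** The closest work is [1], from which we take the model and the idea of sampling environments. Its algorithm runs Track-and-Stop [2] in consecutive phases separated by stop signals. Its regret is $O((m-1)k\log k\log T)$, provided an initial sample of environments is representative. Unlike ours, it does not need to know $\Delta$.

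**Network Interference.** Without a majority condition, regret bounds for bandits on interference graphs are exponential in the degree [3, 4], and this is unavoidable [4]. Exploration schedules and experimental designs in that literature are commonly built from colorings or conflict graphs [4, 5, 6].

**Index Coding.** Our schedules are binary linear index codes [7] in which each receiver reads two symbols. Locally decodable index codes were introduced by Haviv and Langberg [8]. Jafar [9] connected index coding to interference alignment for data transmission. We show that such codes also govern learning time.

**Techniques.** Our estimator uses the multilevel telescoping idea of nested simulation [10]. Lee and Valiant [11] study the related task of counting positive-mean coins, where cheap unmatched samples have no counterpart. That marginals do not determine the law of a difference is classical [12]. Our entropy step is a form of the hypercube edge-isoperimetric inequality, which also underlies lower bounds for two-query codes [13].

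### 1.2 Notation

We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put $\Lambda=\log(2mk/\Delta)$; tildes hide powers of $\Lambda$. The clique and chromatic numbers of $G$ are $\omega$ and $\chi$.

## 2 PROBLEM FORMULATION

### 2.1 Weakly Coupled Systems

The agents $[m]$ are the vertices of an undirected graph $G$, and each has $k\ge2$ arms. In each round they play a joint action $x\in[k]^m$. The environment of agent $v$ is $e=x_{N(v)}$, where $N(v)$ is its set of neighbors. It observes $\mu_v(x_v,e)$ plus independent standard Gaussian noise, where $\mu_v$ is an unknown function with values in $[0,1]$. The complete graph gives the all-to-all coupling of [1].

Throughout, $0<\varepsilon\le1/4$ and $0<\Delta\le1/2$.

**Condition 1 (Majority Condition).** *There is a joint action $x^*$ such that, for every agent $v$:*

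*(M) in at least a fraction $1-\varepsilon$ of the environments $e\in[k]^{N(v)}$,*
$$\mu_v(x_v^*,e)\ge\mu_v(i,e)+\Delta\qquad\text{for all }i\ne x_v^*;$$

*(O) $x^*$ maximizes the mean reward of $v$ over all joint actions.*

We call $x_v^*$ the *majority arm* of $v$. The *learning time* $T^*$ is the least $T$ for which some algorithm, after $T$ rounds, outputs $x^*$ with probability at least $0.99$ on every system satisfying Condition 1. The algorithm knows $G,k,\varepsilon,\Delta$, and may be centralized, randomized and adaptive.

**Remark 1.** This is Condition 1 of [1], stated for $m$ agents with an explicit gap. The margin there is $\gamma=1-2\varepsilon$. We allow ties in (O), since rewards ignore non-neighbors. Our upper bound uses only (M), and our lower bounds respect both (M) and (O). For three or more agents, [1] works with an ordered variant, in which each majority is taken with the earlier agents fixed. Our upper bound does not cover that variant.

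### 2.2 Aligned Designs

A *design* is a list $z^1,\dots,z^n\in\{0,1\}^m$. It *serves* agent $v$ if there are steps $t,t'$ with
$$z_v^t\ne z_v^{t'},\qquad z_u^t=z_u^{t'}\quad\text{for all }u\in N(v).$$
The *alignment number* $\kappa=\kappa(G)$ is the least length of a design that serves every agent.

Taking turns is a special case. The zero vector and the indicator vectors of the classes of a proper coloring serve everyone, so $\kappa\le\chi+1$.

To see the link with index coding, broadcast the inner products $\langle z^t,w\rangle$ over $\mathbb F_2$. A receiver $v$ that knows $w_u$ for all other non-neighbors $u$ recovers $w_v$ from the sum of symbols $t$ and $t'$.

## 3 ALGORITHM DESIGN AND ANALYSIS

### 3.1 Building Block: A Mostly Unmatched Duel

Fix an agent $v$ and two arms $i,i'$. Let $D=\mu_v(i,e)-\mu_v(i',e)$ for a uniform environment $e$. We use two kinds of samples.

- An *unmatched sample* is a reward of $i$ minus a reward of $i'$, each obtained in a uniform environment. It has mean $\mathbb ED$ and variance at most $3$.
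- A *matched sample of depth $r$* consists of $r$ such differences obtained in one uniform environment. Given $D$, they are independent $\mathcal N(D,2)$ variables.

Rare large losses can give $\mathbb ED$ the wrong sign, but clipping $D$ at about $\Delta/\varepsilon$ repairs this. We therefore estimate $\mathbb ED$ from unmatched samples, and use matched samples only for the part that clipping removes.

Let $C_1$ be a large absolute constant, and let $\bar U$ be the average of $\lceil C_1/\Delta^2\rceil$ unmatched samples. If $\varepsilon\le\Delta/4$, the duel statistic is $Z=\bar U$.

Otherwise, let $s_0=2^{-J}$ be the power of two in $(\Delta/(8\varepsilon),\Delta/(4\varepsilon)]$. For $0\le l\le J$, put
$$s_l=2^ls_0,\qquad R=\lceil32\log(1/\varepsilon)\rceil,\qquad r_l=\frac R{s_l^2},\qquad n_l=\left\lceil\frac{C_1(J+1)\varepsilon s_l^2}{\Delta^2}\right\rceil.$$
Let $\operatorname{clip}_s$ be the projection onto $[-s,s]$, and let $\psi_s(z)=z-\operatorname{clip}_s(z)$. Write $\hat D_l$ for the average of the first $r_l$ differences in a matched sample. One matched sample of depth $r_l$ determines
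$$V_l=\psi_{s_l}(\hat D_l)-\psi_{s_{l+1}}(\hat D_{l+1})\quad(l<J),\qquad V_J=\psi_1(\hat D_J).$$
Let $\bar V_l$ be the average of $n_l$ copies of $V_l$, with all samples independent, and set
$$Z=\bar U-\sum_{l=0}^J\bar V_l.$$

**Lemma 3.1.** *If $i$ is the majority arm, then $\mathbb P(Z>0)\ge3/4$. If $i'$ is, then $\mathbb P(Z<0)\ge3/4$. The matched samples have total depth at most $C\varepsilon\Lambda^3/\Delta^2$, and none are used when $\varepsilon\le\Delta/4$.*

*Proof.* Exchanging the arms negates $Z$, so assume that $i$ is the majority arm. If $\varepsilon\le\Delta/4$, then $\mathbb ED\ge(1-\varepsilon)\Delta-\varepsilon\ge\Delta/2$, and Chebyshev's inequality applies. Assume now that $\varepsilon>\Delta/4$.

*Mean.* Given $D$, the variable $\hat D_l$ has the law of $D+s_l\nu W$, where $W$ is standard normal and $\nu=\sqrt{2/R}\le1/4$. The expectations of the $V_l$ telescope, so
$$\theta:=\mathbb EZ=\mathbb Eg(D),\qquad g(d)=\mathbb E\operatorname{clip}_{s_0}(d+s_0\nu W).$$
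The function $g$ is odd, nondecreasing and bounded by $s_0$. It is concave on $[0,\infty)$, because $g'(d)=\mathbb P(|d+s_0\nu W|\le s_0)$ decreases there. Also $g(s_0)\ge s_0(1-\nu\,\mathbb EW_+)\ge0.9s_0$. Hence $g(d)\ge0.9\min(d,s_0)$ for $d\ge0$.

Let $A=\mathbb E[\min(D,s_0);D\ge\Delta]$. Then $A\ge\frac34\min(\Delta,s_0)$ and $\varepsilon s_0\le\frac14\min(\Delta,s_0)\le A/3$. Since $s_0\ge\Delta/2$,
$$\theta\ge0.9A-\varepsilon s_0\ge A/2\ge\Delta/6.$$
Consequently,
$$\mathbb P(|D|>s_0/2)\le\varepsilon+2A/s_0\le38\,\varepsilon\theta/\Delta.\tag{1}$$

*Variance.* The function $\psi_s(z)$ is $1$-Lipschitz in each argument. Thus $|V_l|\le|\hat D_l-\hat D_{l+1}|+s_l$ for $l<J$, and $|V_J|\le|\hat D_J-D|$. It follows that $\mathbb E[V_l^2\mid D]\le Cs_l^2$ for every $D$.

If $|D|\le s_0/2$, then at every level
$$\mathbb E[\psi_{s_l}(\hat D_l)^2\mid D]\le s_l^2\,\mathbb E(\nu|W|-\tfrac12)_+^2\le Cs_l^2\exp(-R/16)\le Cs_l^2\varepsilon.$$
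With (1), these bounds give $\mathbb EV_l^2\le Cs_l^2\varepsilon\theta/\Delta$. Therefore
$$\operatorname{Var}Z\le\frac{3\Delta^2+C\Delta\theta}{C_1}\le\frac{\theta^2}4$$
for large $C_1$, and Chebyshev's inequality gives the claim.

*Cost.* Since $\varepsilon s_l^2/\Delta^2\ge1/16$, rounding up $n_l$ costs only a constant factor. Thus $\sum_ln_lr_l\le C(J+1)^2R\varepsilon/\Delta^2$. Both $J+1$ and $R$ are $O(\Lambda)$. □

### 3.2 Algorithm for Simultaneous Learning

Each agent must compare arms of its own choosing while presenting a uniformly random arm to its neighbors. Fix a design $z^1,\dots,z^\kappa$ that serves everyone. Agent $v$ holds a permutation $\varphi_v$ of $[k]$ that swaps each pair of arms it is comparing and fixes the other arms.

Time is divided into *sweeps*. At the start of each sweep, agent $v$ privately draws a fresh uniform permutation $\sigma_v$ of $[k]$.

- In a *free sweep*, it plays $\sigma_v(1),\dots,\sigma_v(k)$. This takes $k$ rounds.
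- In an *aligned sweep of depth $r$*, it goes through the blocks $b\in[k]$ and, within each block, the steps $t\in[\kappa]$. At each step it plays for $r$ rounds the arm $\sigma_v(b)$ if $z_v^t=0$, and $\varphi_v(\sigma_v(b))$ if $z_v^t=1$. This takes $k\kappa r$ rounds.

**Algorithm 1 (run by every agent at the same time).** Let $B$ be the least odd integer with $B\ge8\log(mk/\delta)$. Start with all arms alive. Repeat the following stage $\lceil\log_2k\rceil$ times, and then output the surviving arm.

1. Pair the live arms, leaving at most one unpaired, and define $\varphi_v$ accordingly.
2. Run one free sweep for each unmatched sample required by the duel. Run one aligned sweep, of the corresponding depth, for each matched sample. Compute $Z$ for every pair.
3. Perform step 2 a total of $B$ times. In each pair, keep the arm favored by most of the signs.

The sequence of sweeps does not depend on any reward, so no signaling is needed.

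**Theorem 3.2.** *Under (M), for any $\delta\in(0,1)$, Algorithm 1 outputs $x^*$ with probability at least $1-\delta$. Its number of rounds is at most*
$$C\,\frac{k}{\Delta^2}\Big(1+\varepsilon\kappa\Lambda^3\,\mathbb 1\{\varepsilon>\Delta/4\}\Big)\log(2k)\,\log\frac{mk}\delta.$$

*Proof.* Condition on the history at the start of a stage, which fixes every $\varphi_u$. Fix an agent $v$ and one of its pairs $(i,i')$.

Given $\sigma_v$, the neighbors' arms in any round of a sweep are independent and uniform. A free sweep therefore supplies an unmatched sample.

In an aligned sweep, consider the block with $\sigma_v(b)=i$. At the two steps that serve $v$, it plays $i$ and $i'$. Each neighbor $u$ plays the same arm at both steps, namely $\sigma_u(b)$ or $\varphi_u(\sigma_u(b))$. This supplies a matched sample. Different sweeps are independent.

By Lemma 3.1 and Hoeffding's inequality, a live majority arm is eliminated in this stage with probability at most $\exp(-B/8)\le\delta/(mk)$. A union bound over agents and stages proves correctness. The number of rounds is
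$$\lceil\log_2k\rceil\,B\,k\Big(\lceil C_1/\Delta^2\rceil+\kappa\sum_ln_lr_l\Big),$$
where the sum is absent if $\varepsilon\le\Delta/4$. Lemma 3.1 bounds the sum. □

Any design that serves every agent can be used, with its length in place of $\kappa$.

### 3.3 Lower Bound Analysis

In Sections 3.3.1–3.3.3, assume $\varepsilon\ge C_0\Delta\log(1/\varepsilon)$ for a large absolute constant $C_0$. Put
$$\eta=\frac\varepsilon{200},\qquad I=\left\lceil\frac2\eta\log\frac3\eta\right\rceil,\qquad S=4I\Delta.$$
Then $S+2\Delta\le1$ and $2\Delta/S\le\eta$.

#### 3.3.1 The Hard Systems

We turn a losing arm into the majority arm without changing its marginal reward law. Its mean rises slightly in most environments and is redrawn in a few. An adaptive learner must be unable to predict the exceptional environments from either the old or the new value. Property (ii) below ensures this.

**Lemma 3.3.** *There is a random pair $(a,b)$ in $\{0,2\Delta,\dots,S\}^2$, with $a$ and $b$ having the same law $\pi$, such that:*

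*(i) $b=a+2\Delta$ with probability at least $1-2\eta$;*

*(ii) given any value of $a$, and also given any value of $b$, we have $|a-b|\le2\Delta$ with probability at least $1-2\eta$.*

*Proof.* Index the grid in increasing order by $i=-I,\dots,I$. Let $\rho=1-\eta$, and let $\pi$ be the probability vector with $\pi_i\propto\rho^{|i|}$. Use the convention $\pi_{-I-1}=\pi_I$, and put $u_i=\pi_i-\rho\pi_{i-1}$.

Since $\rho\pi_i\le\pi_{i-1}\le\pi_i/\rho$, we have $0\le u_i\le2\eta\pi_i$. Also $\sum_iu_i=\eta$. Give the index pair $(i,i')$ the mass
$$\rho(\pi_i-\pi_I)\,\mathbb 1\{i'=i+1\}+\rho\pi_I\,\mathbb 1\{i'=i\}+\pi_iu_{i'}.$$
Row $i$ sums to $\rho\pi_i+\eta\pi_i=\pi_i$. Column $i'$ sums to $\rho\pi_{i'-1}+u_{i'}=\pi_{i'}$. The last term accounts for at most a fraction $2\eta$ of each row and each column, which proves (ii).

At least $I$ indices satisfy $|i|\le I/2$, so $(2I+1)\pi_I\le3\rho^{I/2}\le\eta$. The first term thus has total mass at least $\rho(1-\eta)$, which proves (i). □

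Call an environment *special* if at most one of its coordinates differs from $1$, and *ordinary* otherwise.

The **null system** assigns to each agent $u$ and environment $e$ a baseline $a_{u,e}$. Special baselines equal $S$, and ordinary ones are drawn independently from $\pi$. Arm $1$ has mean $a_{u,e}+\Delta$, and every other arm has mean $a_{u,e}$. Condition 1 always holds, with $x^*=(1,\dots,1)$.

For an agent $v$ and an arm $j\ne1$, the **alternative $(v,j)$** changes only $\mu_v(j,\cdot)$. In special environments, this mean becomes $S+2\Delta$. In each ordinary environment it becomes $b_e$, where the pairs $(a_{v,e},b_e)$ are independent copies of the pair in Lemma 3.3.

In the alternative, consider the joint action in which $v$ plays $j$ and everyone else plays $1$. Every agent sees a special environment and receives its largest mean, so (O) holds. Property (M) holds for all agents other than $v$. For $v$, the expected fraction of failing environments is at most $2\eta=\varepsilon/100$. By Markov's inequality, Condition 1 holds with probability at least $0.99$.

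#### 3.3.2 Matched Comparisons Are Necessary

Fix an algorithm that uses $T$ rounds and succeeds with probability $0.99$ on every system satisfying Condition 1. Let $Q$ denote probability under the random null system. Put
$$\lambda=2\log(200T^2),\qquad h=\left\lceil\frac1{S^2\lambda}\right\rceil,\qquad y=\frac{c_0}{\eta\sqrt\lambda},$$
where $c_0$ is a small absolute constant. Since $S\le1$,
$$\Delta\sqrt h\le2\Delta/S\le\eta.\tag{2}$$

Fix $(v,j)$ with $j\ne1$. We group rounds into *cells*. For an ordinary environment $e$ of $v$, cell $(e,1)$ contains the rounds in which $v$ plays $j$ in $e$. Cell $(e,0)$ contains those in which it plays another arm in $e$. Let $n_e^-\le n_e^+$ be the sizes of these two cells. The *special cell* contains the $n_*$ rounds in which $v$ plays $j$ in a special environment. Define
$$Y_{v,j}=\frac{n_*}h+\sum_{e\text{ ordinary}}\frac{n_e^-}h\min\left(1,\frac{n_e^+}h\right).$$

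**Lemma 3.4.** *If $c_0$ is small enough, then $Q(Y_{v,j}>y)\ge1/2$ for every $v$ and every $j\ne1$.*

*Proof.* Suppose this fails for $(v,j)$, and let $P$ denote probability under that alternative. The running value of $Y_{v,j}$ is nondecreasing and depends only on actions. Halt the algorithm just before any action that would make it exceed $y$.

Let $E$ be the event that the algorithm is not halted and outputs arm $1$ for $v$. Then $Q(E)\ge0.49$ and $P(E)\le0.02$. We contradict this by bounding the likelihood ratio from below. Transcripts include the algorithm's internal randomness.

Subtract $\Delta$ from the rewards of arm $1$. For $r\in\{0,1\}$, let $f_{e,r}(z)$ be the Gaussian likelihood of $v$'s rewards in cell $(e,r)$ when their mean is $z$. By independence of the baselines, the likelihood ratio of the transcript is
$$\frac{dP}{dQ}=L_*\prod_eL_e,\qquad L_e=\frac{\mathsf E[f_{e,0}(a)f_{e,1}(b)]}{\mathsf E[f_{e,0}(a)f_{e,1}(a)]}.$$
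Here $\mathsf E$ averages over the pair of Lemma 3.3 with the data fixed. The factor $L_*$ is the likelihood ratio of mean $S+2\Delta$ to mean $S$ in the special cell.

At most $T$ cells are used. Under $Q$, generate their noise from $T$ independent streams of length $T$, assigned in order of first use. Let $\xi$ be the maximum, over all streams and all $n\le T$, of the absolute $n$th partial sum divided by $\sqrt n$. Put $\zeta=\max(1,\xi/\sqrt\lambda)$. A union bound gives
$$Q(\zeta>z)\le2T^2\exp(-\lambda z^2/2)\le0.01\exp(1-z^2)\qquad(z\ge1).$$
Thus $Q(\zeta=1)\ge0.99$ and $\mathbb E_Q\exp(20\zeta)\le C$.

Call $e$ *shallow* if $n_e^-<h$, and *deep* otherwise.

*Step 1: one shallow environment.* Drop the subscript $e$ from $f_{e,r}$. Scale each $f_r$ to have minimum $1$ on $[0,S]$, which does not change $L_e$. Suppose $\log f_r$ is $(\beta_r/S)$-Lipschitz on $[0,S]$, and put $w_r=\beta_r\exp(\beta_r)$. Then $f_r$ is $(w_r/S)$-Lipschitz and $0\le f_r-1\le w_r$.

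By Lemma 3.3(ii), every function $F$ satisfies
$$\big|\mathsf E[F(a)(f_1(b)-f_1(a))]\big|\le\left(\frac{2\Delta}S+2\eta\right)w_1\,\mathsf E|F(a)|\le3\eta w_1\,\mathsf E|F(a)|.$$
Taking $F=f_0$ gives $|L_e-1|\le3\eta w_1$. Since $a$ and $b$ have the same law, exchanging their roles gives $|L_e-1|\le3\eta w_0$. For the same reason, $\mathsf E[f_1(b)-f_1(a)]=0$, so we may also take $F=f_0-1$. Altogether,
$$|L_e-1|\le3\eta\min(w_0,\,w_1,\,w_0w_1).$$

For a cell of size $n$, we can take $\beta=S(nS+\xi\sqrt n)$. If $1\le n<h$, then $S^2\lambda<1/(h-1)\le2/h$. Hence $\beta\le3\zeta\sqrt{n/h}$ and $w\le\exp(5\zeta)\sqrt{n/h}$. The last bound also holds for $n=0$. Therefore, at any time at which $e$ is shallow,
$$(L_e-1)^2\le9\eta^2\exp(20\zeta)\,\frac{n_e^-}h\min\left(1,\frac{n_e^+}h\right).\tag{3}$$

*Step 2: all shallow environments.* Under $Q$, the baselines are independent given the transcript. Each $L_e$ therefore evolves as a martingale starting at $1$.

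Let $M_e$ be this martingale, frozen just before the round that would make $e$ deep. The freezing decision precedes that round's reward, so $M_e$ is also a martingale. It is square integrable by (3). At most one $M_e$ changes in a round, so these martingales are orthogonal. At the end of the run, (3) and $Y_{v,j}\le y$ give
$$\mathbb E_Q\Big(\sum_e(M_e-1)\Big)^2=\mathbb E_Q\sum_e(M_e-1)^2\le C\eta^2y\le Cc_0.$$

For small $c_0$, with probability at least $0.98$ we have both $|\sum_e(M_e-1)|\le0.1$ and $\sum_e(M_e-1)^2\le0.01$. Since $\log(1+x)\ge x-x^2$ for $|x|\le0.1$, this implies $\sum_e\log M_e\ge-0.11$.

There are at most $y$ deep environments. When $\zeta=1$, each has $\log M_e\le C\eta$ by (3). On the intersection of these events,
$$\sum_{e\text{ shallow}}\log L_e\ge-0.11-Cc_0.\tag{4}$$

*Step 3: deep environments.* For deep $e$, let $f$ be the likelihood of its smaller cell, and define
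$$g_e(a)=(1-2\eta)\min_{|z-a|\le2\Delta}\frac{f(z)}{f(a)}.$$
Apply Lemma 3.3(ii) to the numerator of $L_e$, conditioning on the mean of the other cell. This gives
$$L_e\ge\mathbb E_Q[g_e(a_{v,e})\mid\text{transcript}].\tag{5}$$
When $\zeta=1$, inequality (2) and $n_e^-\ge h$ give
$$-\log g_e(a_{v,e})\le4\eta+2\Delta\sqrt{\lambda n_e^-}+2\Delta^2n_e^-\le8\eta\sqrt\lambda\,\frac{n_e^-}h.$$
Summing,
$$\sum_{e\text{ deep}}\log g_e(a_{v,e})\ge-8\eta\sqrt\lambda\,y=-8c_0.\tag{6}$$

*Step 4: the special cell.* We have $\log L_*=2\Delta\Sigma-2\Delta^2n_*$, where $\Sigma$ is the total noise in that cell. Since $n_*\le hy$, Wald's second identity gives $\mathbb E_Q\Sigma^2\le hy$. By (2),
$$\mathbb E_Q|\log L_*|\le2\eta\sqrt y+2\eta^2y\le4\sqrt{c_0}.$$
For small $c_0$, it follows that $\log L_*\ge-0.1$ with probability at least $0.99$.

*Step 5: conclusion.* By (5) and conditional independence of the baselines,
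$$P(E)\ge\mathbb E_Q\Big[\mathbb 1_E\,L_*\prod_{e\text{ shallow}}L_e\prod_{e\text{ deep}}g_e(a_{v,e})\Big].$$
By (4), (6) and Step 4, for small $c_0$ the factor multiplying $\mathbb 1_E$ is at least $1/2$ with probability at least $0.96$. Thus $P(E)\ge(0.49-0.04)/2>0.02$, a contradiction. □

#### 3.3.3 Packing the Comparisons

Lemma 3.4 holds for all $(v,j)$ under the same measure $Q$. We now bound, in two ways, how many of these demands one run can meet.

**Lemma 3.5.** $T(2+\log_2T)\ge\omega(k-1)hy/2$.

*Proof.* Let $K$ be a largest clique, and fix a run. In any round, at most two members of $K$ play an arm other than $1$ in a special environment. The counts $n_*$, summed over $v\in K$ and $j\ne1$, therefore total at most $2T$.

Let $X$ be the joint action in a uniformly random round, and let $H$ denote entropy in bits. For $p\in[0,1]$ we have $\min(p,1-p)\le p\log_2(1/p)$. Apply this to the frequency of each arm of $v$ in each environment. This gives
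$$\sum_{j\ne1}\sum_en_e^-\le T\,H(X_v\mid X_{N(v)})\le T\,H(X_v\mid X_{K\setminus v}).$$
By the chain rule,
$$\sum_{v\in K}H(X_v\mid X_{K\setminus v})\le H(X_K)\le\log_2T.$$
Hence $h\sum_{v\in K}\sum_{j\ne1}Y_{v,j}\le T(2+\log_2T)$ on every run. By Lemma 3.4, each $Y_{v,j}$ has $Q$-expectation at least $y/2$. □

**Lemma 3.6.** $\kappa\le C\sqrt\lambda\,\log(4m)\,(T/h+1)$.

*Proof.* We extract a design from the algorithm. Run it under $Q$, and then retain each round independently with probability $1/h$. Start the design with the zero vector.

For each retained joint action $x$, add three vectors. The first is $(\mathbb 1\{x_u=2\})_{u\in[m]}$. The agents that play arm $2$ in a special environment induce a subgraph of maximum degree at most one. Split them into two independent sets, and add the two indicator vectors. The expected length of the design is $3T/h+1$.

Consider the cells of $(v,2)$. Agent $v$ is served if its special cell has a retained round. It is also served if both cells of some ordinary environment have retained rounds.

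Given the run, a cell of size $n$ has a retained round with probability at least $\frac12\min(1,n/h)$, independently across the cells of $v$. So $v$ is served with probability at least $1-\exp(-Y'/4)$, where
$$Y'=\min\left(1,\frac{n_*}h\right)+\sum_e\min\left(1,\frac{n_e^-}h\right)\min\left(1,\frac{n_e^+}h\right)\ge\min(1,Y_{v,2}).$$
By Lemma 3.4, each agent is served with probability at least $\min(1,y)/10\ge c/\sqrt\lambda$.

Concatenate $\lceil C\sqrt\lambda\log(4m)\rceil$ independent copies of this random design. All agents are served with probability at least $3/4$. The length is at most twice its mean with probability at least $1/2$. Some outcome has both properties. □

#### 3.3.4 The Lower Bound

**Theorem 3.7.** *For every graph, $T^*\ge k/\Delta^2$. If $\varepsilon\ge C_0\Delta\log(1/\varepsilon)$, then also*
$$T^*\ge c\,\frac{k\varepsilon\omega+\varepsilon^2\kappa}{\Delta^2\Lambda^5}.$$

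*Proof.* For the first claim, let rewards ignore the environment. Give arm $1$ mean $\Delta$ and all other arms mean $0$. For $j\ne1$, compare this system with the one in which arm $j$ of agent $1$ has mean $2\Delta$.

The Kullback–Leibler divergence between the transcripts is $2\Delta^2$ times the expected number of plays of that arm in the first system [14, Lemma 15.1]. By data processing, it is at least $0.98\log99>4$. Summing over $j$ gives $T^*\ge2(k-1)/\Delta^2\ge k/\Delta^2$.

For the second claim, take $T=T^*$. Theorem 3.2 and $\kappa\le m+1$ give $\log T\le C\Lambda$, so $\lambda\le C\Lambda$. Also $S\le C\Delta\Lambda/\varepsilon$. Therefore
$$h\ge\frac{c\,\varepsilon^2}{\Delta^2\Lambda^3},\qquad hy\ge\frac{c\,\varepsilon}{\Delta^2\Lambda^{7/2}}.$$
Lemma 3.5 now gives the term $k\varepsilon\omega$. By (2) and the first claim, $h\le T$. Lemma 3.6 then gives $T\ge ch\kappa/\Lambda^{3/2}$, which yields the term $\varepsilon^2\kappa$. □

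## 4 PERFORMANCE ON SPECIFIC NETWORKS

### 4.1 Fully Coupled and Geometric Networks

**Corollary 4.1.** *If $\varepsilon\le\Delta/4$, then $T^*=\tilde\Theta(k/\Delta^2)$ on every graph. If $\varepsilon\ge C_0\Delta\log(1/\varepsilon)$ and $\chi=O(\omega)$, then*
$$T^*=\tilde\Theta\!\left(\frac{k(1+\varepsilon\omega)}{\Delta^2}\right).$$
*The second statement covers the complete graph, where $\omega=m$, and all unit-disk graphs.*

*Proof.* Combine Theorems 3.2 and 3.7 with $\kappa\le\chi+1$. In a unit-disk graph, a vertex and its neighbors within a $60^\circ$ sector form a clique. All degrees are thus less than $6\omega$, and greedy coloring gives $\chi\le6\omega$. □

Consider a fully coupled system with $m\gg1/\Delta$. As $\varepsilon$ rises from $\Delta/4$ to order $\Delta\log(1/\Delta)$, the learning time jumps from $\tilde\Theta(k/\Delta^2)$ to $\tilde\Theta(km/\Delta)$. It then grows linearly in $\varepsilon$. It reaches the cost of $m$ separate learning phases when $\varepsilon$ is a constant.

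### 4.2 General Interference Graphs

Theorems 3.2 and 3.7 also give the following.

**Corollary 4.2.** *Fix $k$ and $\varepsilon$. For every graph $G$ and every $\Delta$ with $\varepsilon\ge C_0\Delta\log(1/\varepsilon)$, we have $T^*=\tilde\Theta(\kappa(G)/\Delta^2)$.*

If only mutually non-interfering agents may share a turn, then $\chi$ turns are needed. The next result shows how much alignment can save.

**Proposition 4.3.** *Every graph satisfies $\sqrt{2\chi}\le\kappa\le\chi+1$. For every $m=n^2\ge4$, some graph on $m$ vertices has*
$$\kappa\le2\sqrt m\qquad\text{and}\qquad\chi\ge c\,m/\log^2m.$$

*Proof.* Color each agent by a pair of steps that serves it. Adjacent agents cannot share a pair, so $\chi\le\binom\kappa2$. The bound $\kappa\le\chi+1$ was shown in Section 2.2.

For the construction, let the agents be the edges of $K_{n,n}$, and let the steps be its $2n$ vertices. Independently for each agent $u$, choose its $2n$ bits uniformly, subject to their differing at the two endpoints of $u$. Say that $u$ *splits* $v$ if these bits differ at the endpoints of $v$. Join two distinct agents in $G$ when neither splits the other. Each agent is then served by its own endpoints, so $\kappa\le2n$.

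Suppose $q$ agents form a forest in $K_{n,n}$. Under uniform vertex labels, the edge parities of a forest are independent. Hence the events "$u$ splits $v$", over ordered pairs of distinct agents in the forest, are independent with probability $1/2$. These agents form an independent set of $G$ with probability $(3/4)^{\binom q2}$.

For $q=\lceil7\log m\rceil+2$, we have $m^q(3/4)^{\binom q2}<1$. So in some outcome, no forest of $q$ agents is independent in $G$.

A set of edges whose largest forest has $p$ edges touches at most $2p$ vertices. Being bipartite, it has at most $p^2$ edges. In the chosen outcome, every independent set of $G$ thus has fewer than $q^2$ members, and $\chi\ge m/q^2$. □

Under the assumptions of Corollary 4.2, these networks learn in time $\tilde\Theta(\sqrt m/\Delta^2)$, although only $O(\log^2m)$ agents can share a turn.

### 4.3 Regret

Let $\mathrm{Off}_T$ be the expected number of rounds up to $T$ in which the joint action differs from $x^*$. The regret of [1] is at most $\Delta_{\max}\mathrm{Off}_T$, where $\Delta_{\max}$ is the largest loss in total mean reward in one round.

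**Corollary 4.4.** *Under Condition 1, for a known horizon $T\ge2$, a policy without messages achieves*
$$\mathrm{Off}_T\le\tilde O\!\left(\frac{k\,(1+\varepsilon\kappa\,\mathbb 1\{\varepsilon>\Delta/4\})}{\Delta^2}\right)\log T.$$
*For every policy and every $T\ge T^*$, some system satisfying Condition 1 has $\mathrm{Off}_T>(T^*-1)/200$.*

*Proof.* For the upper bound, run Algorithm 1 with $\delta=1/T$, and then play its output.

Suppose a policy violates the lower bound. Run it for $T^*-1$ rounds and output its most frequent joint action. An error requires at least half of these rounds to differ from $x^*$. By Markov's inequality this has probability at most $0.01$, contradicting the minimality of $T^*$. □

The lower bound concerns the number of rounds off the optimum. It does not determine the coefficient of $\log T$ in the regret.

## 5 CONCLUSION

The cost of learning under the majority condition splits into two parts. Unmatched exploration is shared by the whole network. Matched exploration is needed for at most about a fraction $\varepsilon$ of the comparisons, and can be scheduled by an index code. Up to logarithmic factors, this determines the learning time of fully coupled and unit-disk networks outside the window $\Delta/4<\varepsilon<C_0\Delta\log(1/\varepsilon)$. Outside that window, it also determines the learning time of every network when $k$ and $\varepsilon$ are fixed.

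The window itself remains open. So does the joint dependence on $k$ and $\varepsilon$ for general graphs, where our bounds can differ by a factor $\tilde O(k/\varepsilon)$.

## REFERENCES

[1] J. Song, G. de Veciana, and S. Shakkottai. 2022. Online learning for multi-agent based resource allocation in weakly coupled wireless systems. In *MobiHoc '22*.

[2] A. Garivier and E. Kaufmann. 2016. Optimal best arm identification with fixed confidence. In *COLT*.

[3] A. Agarwal, A. Agarwal, L. Masoero, and J. Whitehouse. 2024. Multi-armed bandits with network interference. arXiv:2405.18621.

[4] F. Jamshidi, M. Shahverdikondori, and N. Kiyavash. 2025. Graph-dependent regret bounds in multi-armed bandits with interference. arXiv:2503.07555.

[5] A. Agarwal, S. H. Cen, D. Shah, and C. L. Yu. 2022. Network synthetic interventions: A causal framework for panel data under network interference. arXiv:2210.11355.

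[6] V. Kandiros, C. Pipis, C. Daskalakis, and C. Harshaw. 2024. The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

[7] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol. 2006. Index coding with side information. In *FOCS*.

[8] I. Haviv and M. Langberg. 2011. On linear index coding for random graphs. arXiv:1107.0390.

[9] S. A. Jafar. 2014. Topological interference management through index coding. *IEEE Transactions on Information Theory* 60, 1.

[10] M. B. Giles and A.-L. Haji-Ali. 2018. Multilevel nested simulation for efficient risk estimation. arXiv:1802.05016.

[11] J. C. H. Lee and P. Valiant. 2019. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.

[12] G. D. Makarov. 1982. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications* 26, 4.

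[13] O. Goldreich, H. Karloff, L. J. Schulman, and L. Trevisan. 2002. Lower bounds for linear locally decodable codes and private information retrieval. In *CCC*.

[14] T. Lattimore and C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.
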